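# Worst-Case Gaps of the Combinatorial Arcflow Model for Busy Time Minimization with Many Servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The combinatorial arcflow (CAF) model of Martinovic and Strasdat, strengthened by cuts on maximal cliques, performs very well in experiments on busy time minimization. We ask how far it can be improved in the worst case when the average workload fills a large number $N$ of servers. For unit-size items with a bounded ratio of job durations, the trivial lower bound errs by $O(\sqrt N)$ servers on time average. We show that CAF with the known cuts attains this order. For every fixed parallelism $g\ge2$, an error of $N^{1/2-o(1)}$ remains after adding *all* valid inequalities supported on a single layer of the network. No polynomial-time bound achieves $N^{1/2-\varepsilon}$ unless $\mathcal P=\mathcal{NP}$. If the number of distinct item sizes may grow, the error becomes linear in $N$, already for $g=2$ and sizes arbitrarily close to half the capacity. In that setting, the asymptotic integrality gap with all single-layer cuts is at least $14/13$, and there is no asymptotic polynomial-time approximation scheme unless $\mathcal P=\mathcal{NP}$.

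*Keywords:* Cutting and Packing, Busy Time Minimization, Flow Formulation, Integrality Gap, Inapproximability

## 1. Introduction

An instance of the *busy time minimization problem (BTMP)* consists of

- a set $I$ of $n$ *jobs (items)* with sizes $c_i$ and time windows $[s_i,e_i)$, and
- identical *servers*, each able to run at most $g$ jobs of total size at most $C$ simultaneously.

The jobs must be assigned so that the servers are busy for as little total time as possible. In the *unit-size case*, $c_i=1$ and $C=g$.

The unit-size case is $\mathcal{NP}$-hard already for $g=2$ [16] and admits 2-approximations [1, 10]. For fixed $g$, Kumar and Rudra [10] obtained ratios arbitrarily close to one when the average load is large. Recently, Chen [4] gave a polynomial-time approximation scheme (PTAS) for fixed $g$, which extends to a constant number of item sizes bounded away from zero. For arbitrary sizes above $C/3$, the same article gives a $3/2$-approximation.

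On the exact side, Muir, Marshall and Toriello [13] introduced matching-based bounds for $g=2$. Martinovic and Strasdat [11] adapted the *combinatorial arcflow (CAF)* network of [12], which has one layer per maximal clique, and added a rounding cut for each layer. These cuts were effective in their experiments, and they name the further improvement of CAF as a research task. For unit sizes and $g=2$, the integrality gap without cuts lies between $4/3$ and $3/2$, and the gaps with rounding or blossom cuts are left open in [4].

We study how the error of such bounds grows with the average workload $N$, measured in servers. In ordinary bin packing, the pattern-based LP errs by only $O(\log N)$ bins [8]. Small bad instances say little about this regime, because simultaneous copies can repair one another. Two copies of an instance with a half-integral LP optimum, for example, have no gap at all. Our constructions prevent such repairs, and they give the following results.

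- **Unit sizes (Sect. 3).** For a bounded ratio of durations, the worst-case error of the model in [11] is $\Theta(\sqrt N)$ servers. For fixed $g\ge2$, the exponent $1/2$ cannot be lowered by any cuts on single layers. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time method lowers it either.
- **Arbitrarily many sizes close to $C/2$ (Sect. 4).** With all cuts on single layers, the integrality gap is at least $14/13-o(1)$ as $N\to\infty$. Moreover, some ratio $1+\eta$ is $\mathcal{NP}$-hard to achieve, however large $N$ is. The restriction on the number of sizes in Chen's PTAS therefore cannot be dropped, even for $g=2$, unless $\mathcal P=\mathcal{NP}$.

Sect. 3 uses the graphs of Ruzsa and Szemerédi [15]. Sect. 4 couples item sizes with time stamps, an idea that Kar, Khan and Wiese [9] used to exclude an asymptotic PTAS for minimizing the *number* of servers. Their construction runs four jobs simultaneously on a server, whereas ours concerns busy time and runs only two.

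## 2. Preliminaries

### 2.1. Basic Notation

For $S\subseteq I$, let $\operatorname{len}(S)$ be the sum of the job durations and $\operatorname{span}(S)$ the length of the union of the time windows. The set $S$ is *feasible* if it fits on one server. A *schedule* is a partition of $I$ into feasible sets, and its cost is the sum of their spans. We write $z^\star$ for the optimal cost and $\mu$ for the ratio of the longest to the shortest duration.

The *waste* of a feasible set is $w(S):=g\operatorname{span}(S)-\operatorname{len}(S)\ge0$. Thus a schedule $\mathcal S$ costs

$$\frac{\operatorname{len}(I)}{g}+\frac1g\sum_{S\in\mathcal S}w(S),\tag{1}$$

and $z^0:=\operatorname{len}(I)/g$ is a trivial lower bound.

**Definition 1.** *The average workload $N$ and the error $\Delta(z)$ of a lower bound $z$ are*

$$N:=\frac{\sum_{i\in I}c_i(e_i-s_i)}{C\operatorname{span}(I)},\qquad \Delta(z):=\frac{z^\star-z}{\operatorname{span}(I)}.$$

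Both are time averages of a number of servers, so neither depends on the unit of time.

### 2.2. The CAF Model and Layer Cuts

Let $\mathcal C_1,\mathcal C_2,\dots$ be the maximal cliques of the interval graph in chronological order. Layer $l$ of CAF has an arc for each feasible pattern $J\subseteq\mathcal C_l$, leading from state $J\cap\mathcal C_{l-1}$ to state $J\cap\mathcal C_{l+1}$. A feasible set $S$ corresponds to the source-sink path with patterns $S\cap\mathcal C_l$. This path costs $\operatorname{span}(S)$ under both cost concepts of [11]. The model asks for a cheapest integer flow covering each job once.

For unit sizes, the cuts of [11] require at least $\lceil|\mathcal C_l|/g\rceil$ units of flow on the nonempty patterns of layer $l$. For general sizes, the right-hand side is the bin packing optimum of $\mathcal C_l$. Let $z^{cut}$ be the resulting LP bound.

**Definition 2.** *A layer cut is a linear inequality in the variables of one layer that holds for all integer solutions. The LP bound of CAF with all layer cuts is denoted by $z^{lay}$.*

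Decomposing flows into paths gives $z^0\le z^{cut}$, so that

$$z^0\le z^{cut}\le z^{lay}\le z^\star .$$

A *fractional schedule* assigns weights $\lambda_S\ge0$ to nonempty feasible sets so that each job is covered with total weight one. Sending $\lambda_S$ units along the path of $S$ gives a fractional CAF solution of cost $\sum_S\lambda_S\operatorname{span}(S)$.

**Lemma 1.** *Let $I$ be partitioned into red and blue bundles, each consisting of jobs with the same time window. Suppose that every set used by a fractional schedule $\lambda$ is a union of bundles in which no two bundles of the same color overlap. Then $z^{lay}\le\sum_S\lambda_S\operatorname{span}(S)$.*

*Proof.* Pad all flows to $n$ units using the empty path, and fix a layer. Each nonempty pattern used by $\lambda$ in this layer is a single bundle or a red-blue pair. The flows on the pairs form a fractional matching in a bipartite graph, and the flows on the single bundles are its slacks. Hence the flow in the layer is an affine function of this fractional matching.

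By the integrality of the bipartite matching polytope, the fractional matching is a convex combination of matchings. Each of these gives a schedule, with one server for every matched pair, every unmatched bundle of the clique, and every job outside the clique. In this layer, the flow of $\lambda$ thus agrees with a convex combination of integer solutions. ∎

**Remark 2.** *For $g=2$, the rounding and blossom inequalities on subsets of a clique are layer cuts. Our lower bounds on $\Delta(z^{lay})$ therefore also apply to the savings (or matching) formulation of [11, 13] with all these inequalities added.*

## 3. Unit-Size Instances

### 3.1. The Model from the Literature

We begin with an elementary benchmark, which adapts the classical strip argument for points in a square [6].

**Theorem 3.** *Every unit-size instance satisfies $\Delta(z^0)\le2\sqrt{3\Lambda N}+3\Lambda$, where $\Lambda:=\lfloor\log_2\mu\rfloor+1$.*

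*Proof.* Divide the jobs into at most $\Lambda$ classes, each with durations in some range $[\ell,2\ell)$. Within a class, repeatedly take the earliest remaining starting time $\tau$ and remove the *group* $P$ of all jobs starting in $[\tau,\tau+\ell)$. Put $\ell_P:=\ell$. The intervals $[\tau,\tau+\ell)$ of one class are disjoint and covered by jobs, so

$$\sum_P\ell_P\le\Lambda\operatorname{span}(I),\qquad \sum_P\ell_P\frac{|P|}{g}\le N\operatorname{span}(I).\tag{2}$$

For a group $P$, cut $[\tau,\tau+\ell)$ into $p:=\lceil\sqrt{|P|/(3g)}\,\rceil$ equal strips. Sort the jobs starting in a strip by non-increasing ending time, and assign them to servers $g$ at a time. The first server of the strip is busy for at most $3\ell$. Each later one is busy for at most $\ell/p$ plus the average duration of the $g$ jobs on its predecessor. So the group costs at most

$$\frac{\operatorname{len}(P)}g+\frac{|P|\ell}{gp}+3p\ell\le\frac{\operatorname{len}(P)}g+\ell\left(2\sqrt{3|P|/g}+3\right).$$

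Summing over all groups and applying the Cauchy-Schwarz inequality with (2) proves the claim. ∎

For bounded $\mu$, the model of [11] improves this guarantee by at most a constant factor.

**Theorem 4.** *For every $g\ge2$, there are unit-size instances with $\mu<3$ and arbitrarily large $N$ such that $\Delta(z^{cut})\ge\sqrt N/23$.*

*Proof.* Let $m$ be a multiple of $g$ and $q:=g+\lfloor g/2\rfloor$. Take $q$ jobs for each of the $m^2$ windows $[u,2m+v)$ with $u,v\in\{1,\dots,m\}$. Then $\mu<3$, $\operatorname{span}(I)<3m$ and $m^2/3\le N\le3m^2/2$.

Give weight $1/\binom{q-1}{g-1}$ to each set of $g$ jobs with the same window. This fractional schedule has no waste. Its total weight $qm^2/g$ is an integer, so it satisfies the cut of the only layer. Hence $z^{cut}=z^0$.

In any schedule, each server has $g$ slots for jobs, and its busy period is one of the $m^2$ windows. Suppose that $k_\pi$ servers have busy period $\pi$, and that they hold $x_\pi\le\min\{q,gk_\pi\}$ jobs with window $\pi$. Each of the other $F:=\sum_\pi(gk_\pi-x_\pi)$ slots contributes at least one unit of waste. These slots hold all remaining jobs, so $F\ge\sum_\pi(q-x_\pi)$. Therefore

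$$2F\ge\sum_\pi(gk_\pi+q-2x_\pi)\ge\sum_\pi|gk_\pi-q|\ge m^2\lfloor g/2\rfloor\ge\frac{gm^2}3 .$$

By (1), $\Delta(z^{cut})\ge m/18\ge\sqrt N/23$. ∎

### 3.2. Instances from Tripartite Graphs

The preceding instances have one layer, so layer cuts solve them exactly. We now construct gaps that no single layer reveals.

Call a simple tripartite graph $G$ with parts $V_0,V_1,V_2$ *balanced* if there is the same number $Q\ge1$ of edges between any two parts. Let $\nu(G)$ be the maximum number of edge-disjoint triangles. A *triangle decomposition* consists of $Q$ edge-disjoint triangles. A *fractional* one assigns nonnegative weights to triangles so that each edge is covered with weight one.

**Definition 3.** *Let $G$ be balanced with $v$ vertices. Give the vertices $x$ of $V_0$, $V_1$, $V_2$ distinct integer times $t_x$ in $[1,v]$, $[2v+1,3v]$, $[4v+1,5v]$, respectively. The unit-size instance $E(G)$ has $g-1$ long jobs for each edge between $V_0$ and $V_2$, and one short job for each other edge. An edge $xy$ with $t_x<t_y$ gives the window $[t_x,t_y)$.*

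There are $(g+1)Q$ jobs, all longer than $v$, and $\operatorname{span}(I)<5v$. Hence $\mu<5$ and $Q/5\le N\le3Q/2$.

**Lemma 5.** *For $g\ge2$, the instance $E(G)$ has the following properties.*

*(a) If $G$ has a fractional triangle decomposition, then $z^{lay}=z^0$. If it has a triangle decomposition, then $z^\star=z^0$.*

*(b) We have $\Delta(z^0)\ge(Q-\nu(G))/(10gv)$.*

*Proof.* (a) The jobs of a triangle form a feasible set without waste. Apply (1) and Lemma 1, making the long jobs of each edge a red bundle and each short job a blue bundle.

(b) Consider a server without waste that holds a long job. This job overlaps all others, so the busy period is an interval $[t_x,t_y)$ with $x\in V_0$ and $y\in V_2$. Exactly $g$ jobs are active throughout. No job ends in $[1,v]$, so all jobs of the server that start there start at $t_x$. Symmetrically, all its jobs that end in $[4v+1,5v]$ end at $t_y$. In particular, all its long jobs belong to the edge $xy$.

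There are only $g-1$ such jobs, so the server also holds a short job $xu$. When this job ends, another must start, and it can only be $uy$. Thus the server contains a triangle on $xy$.

Choose one such server for each edge $xy$ that occurs in this way. The resulting triangles are edge-disjoint, so at most $\nu(G)$ edges occur. At least $(g-1)(Q-\nu(G))$ long jobs therefore lie on servers with positive waste. Each of these servers holds at most $g$ long jobs and, by integrality, has waste at least one. The total waste is at least $(Q-\nu(G))/2$, and (1) proves the claim. ∎

Next we place many copies of a graph on few vertices without creating new triangles. This is the construction of Behrend [3] and Ruzsa and Szemerédi [15], in the form used for general graphs by Alon [2]. We include the proof to fix the parameters.

**Lemma 6.** *Let $H$ be balanced with $k$ vertices, let $b,d\ge2$ be integers, and put $r:=(kb)^d$. In time polynomial in $r$, one can construct a balanced graph $G$ with at most $2k^2r$ vertices that is an edge-disjoint union of $M$ copies of $H$, where*

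$$\max\left\{r,\frac{r^2}{db^2k^d}\right\}\le M\le r^2,$$

*and each triangle of $G$ lies in one copy.*

*Proof.* Consider the $b^d$ integers in $[0,r)$ whose digits in base $kb$ are all smaller than $b$. The sum of their squared digits takes at most $db^2$ values. Let $A$ be a largest subset on which it is constant, so that $|A|\ge r/(db^2k^d)$.

Number the vertices of $H$ by $1,\dots,k$, and give $G$ the vertex set $\{1,\dots,k\}\times\{0,\dots,(k+1)r-1\}$. For each $x\in\{0,\dots,r-1\}$ and $a\in A$, insert the copy of $H$ given by $u\mapsto(u,x+ua)$. An edge determines its *slope* $a$, and then $x$. So the $M=r|A|$ copies are edge-disjoint, and $G$ is balanced with the parts inherited from $H$.

A triangle of $G$ has first coordinates $u<u'<u''$, and the slopes of its edges satisfy

$$(u'-u)a_1+(u''-u')a_2=(u''-u)a_3 .$$

There are no carries in base $kb$, so the digit vectors satisfy the same equation. They lie on a sphere, and strict convexity gives $a_1=a_2=a_3$. Adjacent edges of equal slope also have the same $x$. ∎

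Suppose that $H$ has $q$ edges between any two parts and no triangle decomposition. Then $Q=Mq$ and $Q-\nu(G)\ge M$. Since $q\le k^2/6$, the instance $E(G)$ satisfies

$$\Delta(z^0)\ge\frac{r}{20\,g\,d\,b^2k^{d+2}},\qquad \frac{qr}5\le N\le k^2r^2 .\tag{3}$$

**Example 1.** Take the triangulation of the real projective plane with 6 vertices, 15 edges and 10 faces. Let $H_0$ have these 31 cells as vertices, two cells being adjacent if one contains the other. This graph is balanced with $q=30$. Its triangles are the flags (vertex, edge, face), and each edge of $H_0$ lies in exactly two flags. So the weights $1/2$ form a fractional triangle decomposition.

Suppose that $H_0$ had a triangle decomposition. Within each face, the chosen flags would match the three sides bijectively to incident corners. Directing each side away from its corner orients the face cyclically. The two chosen flags containing a given edge of the triangulation use different endpoints, so its two faces direct it oppositely. This would orient the projective plane, which is impossible.

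### 3.3. Lower Bounds for Stronger Relaxations

**Theorem 7.** *For every $g\ge2$, there are unit-size instances with $\mu<5$ and arbitrarily large $N$ such that $z^{lay}=z^0$ and*

$$\Delta(z^{lay})\ge\frac{\sqrt N}{g\cdot2^{\,20+8\sqrt{\log_2N}}}.$$

*Proof.* Apply Lemma 6 to $H_0$ with $b=2^d$. The graph $G$ inherits a fractional triangle decomposition, so $z^{lay}=z^0$ by Lemma 5(a). By (3), we have $N\ge r\ge2^{d^2}$ and

$$\Delta(z^{lay})\ge\frac{\sqrt N}{20\,g\,d\,4^d\,31^{d+3}}\ge\frac{\sqrt N}{g\cdot2^{20+8d}}.$$

Now use $d\le\sqrt{\log_2N}$ and let $d$ grow. ∎

The same construction limits efficient methods that link several layers.

**Theorem 8.** *Fix $g\ge2$ and $0<\varepsilon<1/2$. For unit-size instances with $\mu<5$, it is $\mathcal{NP}$-hard to distinguish $\Delta(z^0)=0$ from $\Delta(z^0)>N^{1/2-\varepsilon}$. Hence, unless $\mathcal P=\mathcal{NP}$, no polynomial-time computable lower bound $z$ satisfies $\Delta(z)\le N^{1/2-\varepsilon}$ on all these instances.*

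*Proof.* It is $\mathcal{NP}$-complete to decide whether the edges of a tripartite graph $H$ can be partitioned into triangles [5]. We may assume that $H$ is balanced, with $k\ge3$ vertices. Choose a constant $d$ with $\varepsilon d\ge2$ and $2^d>20gd$, and apply Lemma 6 with $b=k^d$. Then $r=k^{d(d+1)}$ is polynomial in $k$.

If $H$ has a triangle decomposition, then so does $G$, and $z^\star=z^0$. Otherwise, (3) and $r^{2\varepsilon}\ge k^{4d+4}$ give

$$\Delta(z^0)>\frac r{k^{4d+2}}\ge(kr)^{1-2\varepsilon}\ge N^{1/2-\varepsilon}.$$

A bound as in the statement would satisfy $z\le z^0$ in the first case and $z>z^0$ in the second. ∎

**Remark 9.** *By Theorem 3, the exponent $1/2$ in both results is best possible for bounded $\mu$, and even for $\mu$ polynomial in $N$. Some loss in Theorem 7 is inherent in the use of Lemma 5(b), because the fractional and integer triangle packing numbers of a graph on $v$ vertices differ by $o(v^2)$, see [7].*

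## 4. Items of Almost Half Capacity

Throughout this section, $g=2$, we fix $0<\varepsilon<1/6$, and all sizes satisfy

$$|c_i-C/2|\le\varepsilon C.\tag{4}$$

The capacity alone then excludes three simultaneous jobs. A job is *large* if $c_i>C/2$ and *small* otherwise. In both constructions below, capacity and time constraints combine into a cycle of inequalities, which forces equality.

### 4.1. An Asymptotic Integrality Gap

**Theorem 10.** *There is a sequence of instances with $g=2$, sizes satisfying (4), and $N\to\infty$, such that $z^\star/z^{lay}\ge14/13-o(1)$.*

*Proof.* Let $M\ge3$, $K:=2M$ and $D:=M^2$, and let $C\ge K/\varepsilon$ be even. Each job belongs to one of four classes and has two labels $\alpha,\beta\in\{1,\dots,K\}$.

| class | size | time window |
|---|---|---|
| 1 | $C/2+\beta$ | $[0,\ D-\alpha)$ |
| 2 | $C/2-\alpha$ | $[0,\ 2D+\beta)$ |
| 3 | $C/2+\beta$ | $[2D+\alpha,\ 3D)$ |
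| 4 | $C/2-\alpha$ | $[D-\beta,\ 3D)$ |

For each $m=0,\dots,M-1$, there is a *block* of eight jobs:

- Each of the classes 1, 2, 3 has a *hard* job with $(\alpha,\beta)=(2m+1,2m+2)$ and an *easy* job with $(\alpha,\beta)=(2m+2,2m+1)$.
- Class 4 has a *low* job with $\alpha=\beta=2m+1$ and a *high* job with $\alpha=\beta=2m+2$.

We have $\operatorname{len}(I)=12MD$ and $\operatorname{span}(I)=3D$, so $N>4M/3$.

A set with one job from each class is feasible if and only if its labels, indexed by class, satisfy

$$\beta_1\le\alpha_2,\qquad\beta_2\le\alpha_3,\qquad\beta_3\le\alpha_4,\qquad\beta_4\le\alpha_1.\tag{5}$$

Indeed, the first and third conditions are the capacity constraints at the two ends of the horizon. The other two say that jobs 2 and 3, and jobs 4 and 1, do not overlap, as three jobs would be active otherwise. The only further overlapping pair consists of the two small jobs. We call such a feasible set a *ring*.

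By (5), the block index cannot decrease along the cycle $1,2,3,4,1$. Every ring therefore lies in one block. Within a block, (5) and $\alpha_4=\beta_4$ exclude two hard jobs. So each ring uses at least two of the three easy jobs of its block, and a schedule contains at most $M$ rings.

*Integer schedules.* Consider the periods $[0,D-K)$, $[D,2D)$ and $[2D+K,3D)$. The active classes are $\{1,2\}$, $\{2,4\}$ and $\{3,4\}$, respectively. We claim that a server with $s$ jobs is busy in at least $s$ of these periods, unless it holds a ring. This is clear for $s=1$, and the other cases are as follows.

- Two jobs occupying only one period would be overlapping large jobs.
- Three jobs avoiding the first or the last period would be active simultaneously. Three jobs avoiding the middle period would include two large jobs of one class.
- If $s\ge4$, there are exactly two jobs from classes $\{1,2\}$ and two from $\{3,4\}$. Each pair contains a small job, and all small jobs overlap. So there is one job from each class, and the set is a ring.

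A ring is busy in three periods. Hence $z^\star\ge(8M-M)(D-K)$.

*A fractional schedule.* In each block, give weight $1/2$ to the rings

$$(\text{hard, easy, easy, low}),\quad(\text{easy, hard, easy, low}),\quad(\text{easy, easy, hard, high}).$$

Half of every hard job and every high job remains uncovered. Give weight $1/2$ also to the following feasible sets:

- the hard job of class 3 with the high job of the same block;
- the hard job of class 1 in block $m$ with the hard job of class 2 in block $m+1$;
- the two hard jobs left over by this shift, each alone.

Lemma 1 applies with single jobs as bundles, classes 1 and 4 red, and classes 2 and 3 blue. It gives $z^{lay}\le\frac12\bigl(9DM+2M(2D+K)+D\bigr)$, and so

$$\frac{z^\star}{z^{lay}}\ge\frac{14M(D-K)}{13DM+2MK+D}\longrightarrow\frac{14}{13}\qquad(M\to\infty).\qquad∎$$

### 4.2. Hardness of Approximation

An instance of three-dimensional matching consists of disjoint sets $U_0,U_1,U_2$ of $q$ elements each and a set $\mathcal T\subseteq U_0\times U_1\times U_2$ of triples. Petrank [14] proved that there are constants $B$ and $\delta>0$ with the following property. Even if each element lies in at most $B$ triples, it is $\mathcal{NP}$-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\delta)q$ disjoint triples. We may assume that every element $y$ lies in $\deg(y)\ge1$ triples.

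Number the triples by $x=1,\dots,|\mathcal T|$ and the elements by $y=1,\dots,3q$. Let $y(x,h)$ be the element of triple $x$ in $U_h$. Put $K:=\max\{|\mathcal T|,3q\}$ and $D:=4K$, and let $C:=2\lceil K/\varepsilon\rceil$. For $h,i\in\{0,1,2\}$ and $j,p\in\{0,1\}$, create the following six classes of jobs.

| job | size | time window |
|---|---|---|
| $X^+(x,i,j)$ | $C/2+x$ | $[(2i+j)D,\ (6+i)D-x)$ |
| $X^-(x,i,j)$ | $C/2-x$ | $[(2i+j)D,\ (9+j)D+x)$ |
| $W^-(x,h,p)$ | $C/2-x-y$ | $[(6+i)D-x,\ (13+p)D+y)$ |
| $W^+(x,h,j)$ | $C/2+x+y$ | $[(9+j)D+x,\ (11+j)D-y)$ |
| $Y^+(y,p,j)$ | $C/2+y$ | $[(13+p)D+y,\ (15+2p+j)D)$ |
| $Y^-(y,p,j)$ | $C/2-y$ | $[(11+j)D-y,\ (15+2p+j)D)$ |

In the two middle rows, we use

$$y=y(x,h),\qquad i=(h+p)\bmod3.\tag{6}$$

The jobs $Y^\pm(y,p,j)$ with $p\ne j$ occur $\deg(y)-1$ times, and all other jobs occur once. There are $36|\mathcal T|$ jobs. Their durations lie between $D$ and $10D$, and their sizes satisfy (4).

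**Definition 4.** *With $y$ and $i$ given by (6), a hexagon $S(x,h,p,j)$ consists of one copy each of $X^\pm(x,i,j)$, $W^-(x,h,p)$, $W^+(x,h,j)$ and $Y^\pm(y,p,j)$.*

**Lemma 11.** *Every hexagon is feasible and has no waste. Every other feasible set containing a large job has waste at least $D/2$.*

*Proof.* In a hexagon, the sequences $X^+,W^-,Y^+$ and $X^-,W^+,Y^-$ both tile the busy period. Two simultaneous jobs are either both small or have total size $C$. This proves the first claim.

Now let $S$ be feasible, contain a large job, and have $w(S)<D/2$. No job starts or ends in the interior of an interval $[\zeta D+K,(\zeta+1)D-K)$ with $\zeta\in\mathbb Z$. These intervals have length $D/2$, so on each of them $S$ has zero or two active jobs. Round all endpoints to the nearest multiple of $D$. It follows that each $\zeta D$ is a rounded endpoint of an even number of jobs of $S$.

Arrange the classes cyclically as $X^+,W^-,Y^+,Y^-,W^+,X^-$. Consecutive classes share the ranges

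$$\zeta\in[6,8],\quad[13,14],\quad[15,18],\quad[11,12],\quad[9,10],\quad[0,5],$$

respectively. Each range contains one rounded endpoint of every job of its two classes, and no others. Hence the numbers of jobs of $S$ in the six classes all have the same parity.

The jobs of a class have a common instant. So $S$ contains at most two jobs of any class, and at most one of any large class. Since it contains a large job, it has exactly one job of each class. The rounded endpoints of cyclically consecutive jobs then coincide, which forces the values $i,j,p$ of the six jobs to agree.

No two successive jobs of $X^+,W^-,Y^+$ or of $X^-,W^+,Y^-$ can overlap, since a job of the other sequence is active there. Together with the capacity constraints for the pairs $X^\pm$ and $Y^\pm$, this gives

$$x_{W^-}\le x_{X^+}\le x_{X^-}\le x_{W^+},\qquad y_{W^-}\le y_{Y^+}\le y_{Y^-}\le y_{W^+},$$

where subscripts indicate the job of $S$. The capacity constraint for $W^\pm$ reads

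$$x_{W^+}+y_{W^+}\le x_{W^-}+y_{W^-}.$$

So equality holds throughout. Since $y$ determines $h$, the set $S$ is a hexagon. ∎

**Theorem 12.** *There is an absolute constant $\eta>0$ such that, for all fixed $0<\varepsilon<1/6$ and $N_0$, it is $\mathcal{NP}$-hard to distinguish $z^\star=z^0$ from $z^\star\ge(1+\eta)z^0$ on instances with $g=2$, sizes satisfying (4), and $N\ge N_0$.*

*Proof.* The instance above has $N\ge2|\mathcal T|/3$. We ensure $N\ge N_0$ by starting from enough disjoint copies of the matching instance.

Suppose first that there are $q$ disjoint triples. For every $(x,h,j)$, take a hexagon $S(x,h,p,j)$, with $p=j$ if $x$ is one of these triples and $p=1-j$ otherwise. For fixed $(x,j)$, the index $i$ takes all three values as $h$ varies. For fixed $(x,h)$, the index $p$ takes both values as $j$ varies. So each $X$-job and each $W$-job is used once. Each element lies in exactly one chosen triple, so the $Y$-jobs are used with their given multiplicities. This schedule has no waste, and $z^\star=z^0$.

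Suppose now that there are at most $(1-\delta)q$ disjoint triples, and fix a schedule. Call a large job *bad* if the jobs on its server do not form a hexagon. For each $y\in U_0$, inspect up to three jobs, stopping if one is bad.

1. If $Y^+(y,0,0)$ is not bad, it lies in $S(x,0,0,0)$ for a triple $x$ containing $y$. This hexagon uses $X^+(x,0,0)$.
2. If $W^+(x,2,0)$ is not bad, it lies in some $S(x,2,p,0)$. The choice $p=1$ would need $X^+(x,0,0)$ again. So $p=0$, and this hexagon uses $X^+(x,2,0)$.
3. If $W^+(x,1,0)$ is not bad, it lies in some $S(x,1,p,0)$. The choice $p=1$ would need $X^+(x,2,0)$ again, so $p=0$.

If no bad job is found, the hexagons of $x$ use the unique jobs $Y^+(y',0,0)$ of all three elements $y'$ of $x$. Triples with this property are pairwise disjoint. Different $y\in U_0$ lead to different triples and different inspected jobs. Hence there are at least $\delta q$ bad jobs.

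A server holds at most three large jobs, so the total waste is at least $\delta qD/6$ by Lemma 11. By (1), $z^\star-z^0\ge\delta qD/12$. Since $z^0\le180|\mathcal T|D\le180BqD$, the claim holds with $\eta:=\delta/(2160B)$. ∎

Consequently, unless $\mathcal P=\mathcal{NP}$, no polynomial-time heuristic and no polynomial-time lower bound has a worst-case relative error tending to zero on these instances as $N\to\infty$.

## 5. Conclusions

For unit sizes, fixed $g\ge2$ and a bounded ratio of durations, the worst-case error of CAF grows with the same exponent $1/2$ as that of the trivial bound, whichever layer cuts are added. Arbitrarily small relative perturbations of half-capacity items make the error linear in the workload. In both settings, no other polynomial-time bound has a smaller exponent unless $\mathcal P=\mathcal{NP}$. These worst-case statements are compatible with the small gaps reported in [11]. In particular, Sect. 4 needs a growing number of item sizes, whereas those benchmarks have a fixed capacity.

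Three questions remain open. First, do layer cuts reduce the unit-size error to $o(\sqrt N)$, as Remark 9 might suggest? Second, what is the exact asymptotic gap for $g=2$ and general sizes, between our $14/13$ and the upper bound $3/2$ from [4]? Third, how fast does the error grow for a fixed number of item sizes?

## References

[1] Alicherry, M., Bhatia, R.: Line system design and a generalized coloring problem. Proceedings of ESA, 19–30 (2003)

[2] Alon, N.: Testing subgraphs in large graphs. Random Structures & Algorithms 21, 359–370 (2002)

[3] Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proceedings of the National Academy of Sciences 32, 331–332 (1946)

[4] Chen, C.-Y.: Minimizing Total Busy Time with Bounded Parallelism: A PTAS for Fixed Parallelism and a Fast 3/2-Approximation for Parallelism Two. arXiv:2611.32048 (2026)

[5] Colbourn, C.J.: The complexity of completing partial Latin squares. Discrete Applied Mathematics 8, 25–30 (1984)

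[6] Few, L.: The shortest path and the shortest road through n points. Mathematika 2, 141–144 (1955)

[7] Haxell, P.E., Rödl, V.: Integer and fractional packings in dense graphs. Combinatorica 21, 13–38 (2001)

[8] Hoberg, R., Rothvoss, T.: A logarithmic additive integrality gap for bin packing. Proceedings of SODA, 2616–2625 (2017)

[9] Kar, D., Khan, A., Wiese, A.: Approximation Algorithms for Round-UFP and Round-SAP. arXiv:2202.03492 (2022)

[10] Kumar, V., Rudra, A.: Approximation Algorithms for Wavelength Assignment. Proceedings of FSTTCS, 152–163 (2005)

[11] Martinovic, J., Strasdat, N.: Exact and Heuristic Solution Approaches for Busy Time Minimization in Temporal Bin Packing. Preprint MATH-NM-01-2023, Technische Universität Dresden (2023)

[12] Martinovic, J., Strasdat, N., Valério de Carvalho, J.M., Furini, F.: A Combinatorial Flow-based Formulation for Temporal Bin Packing Problems. European Journal of Operational Research 307(2), 554–574 (2023)

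[13] Muir, C., Marshall, L., Toriello, A.: Temporal Bin Packing with Half-Capacity Jobs. INFORMS Journal on Optimization, doi:10.1287/ijoo.2023.0002

[14] Petrank, E.: The hardness of approximation: Gap location. Computational Complexity 4, 133–157 (1994)

[15] Ruzsa, I.Z., Szemerédi, E.: Triple systems with no six points carrying three triangles. Colloquia Mathematica Societatis János Bolyai 18, 939–945 (1978)

[16] Winkler, P., Zhang, L.: Wavelength Assignment and Generalized Interval Graph Coloring. Proceedings of SODA, 830–831 (2003)
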